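# A Short Proof of the Generalization Bound for RankBoost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Freund, Iyer, Schapire and Singer that bounds the generalization error of RankBoost under bipartite feedback. We first count the error patterns of a combined ranking, using one induction and one linear dependence. We then turn this count into a deviation bound by estimating a single expectation. The only probabilistic results we quote are Jensen's and Markov's inequalities. The proof gives the original constants and shows that one of the two terms of the original bound can be deleted. It also gives a sharper bound that holds for all sample sizes.

## 1. Introduction

Suppose that a viewer hands a recommendation service $m$ movies that she disliked and $n$ that she enjoyed. The service learns a ranking and checks it on the $mn$ pairs made of one movie of each kind. How well does the fraction of misordered pairs predict the quality of the ranking on other movies? There are two obstacles. The ranking was chosen after looking at the data, and the pairs are dependent because they share movies.

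Freund, Iyer, Schapire and Singer (2003) answered this question for the rankings built by their algorithm RankBoost. Of their three theorems, the first is a two-line calculation of the training loss and the second records the running time of a weak learner. The third, the generalization bound, is the one with a substantial proof, and it is our subject. In this paper, we prove it from first principles in about a page.

In Section 2, we describe the model and the bound. In Section 3, we count the ways in which a combined ranking can err on a fixed list of pairs. In Section 4, we derive the theorem from this count and compare the argument with earlier ones. Appendix A shows that the published formula needs a lower limit on the sample sizes, which the original statement leaves implicit.

The original proof splits the problem into two classification problems and then quotes two results: the uniform-convergence theorem of Vapnik (1982), and Freund and Schapire's (1997) bound on the VC-dimension of weighted votes. Agarwal et al. (2005) later proved a bound in terms of rank-shatter coefficients. The most economical earlier treatment of ranking that we know is that of Clémençon, Lugosi and Vayatis (2008), extended to several samples by Clémençon, Bellet and Colin (2015). It passes through Rademacher averages and the bounded-differences inequality, and it takes the VC-dimension of the class of pairwise rules as given.

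Each device that we use has a history. Writing an average over dependent pairs as a mixture of averages over independent pairs is due to Hoeffding (1963, Section 5); see also Pitcan (2017). It was applied to ranking by Clémençon and his coauthors, by Usunier, Amini and Gallinari (2005), and by Ralaivola, Szafranski and Stempfel (2010). The ghost sample is due to Vapnik and Chervonenkis (1971). Introducing it through Jensen's inequality is standard (van der Vaart and Wellner, 1996, Section 2.3), and Portier (2026) does so for independent examples in order to avoid concentration inequalities, as we do. Lemma 1 is a weighted form of the lemma of Sauer (1972), Shelah (1972), and Vapnik and Chervonenkis, proved by the usual splitting. Counting patterns one layer at a time follows Baum and Haussler (1989), and Schapire and Freund (2012, Chapter 4) use such a count directly for AdaBoost.

Our contribution is to arrange these devices so that the intermediate theorems of the earlier ranking proofs become unnecessary, with no loss in the constants.

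## 2. A Formal Setting for the Bound

In this section, we fix notation, which mostly follows Freund et al. (2003).

### 2.1 Samples and Errors

The instance space is the union of disjoint sets $X$ and $Y$, which carry distributions $D_0$ and $D_1$. Instances of $Y$ should be ranked above those of $X$. The training sample $S$ consists of $x_1,\ldots,x_m\sim D_0$ and $y_1,\ldots,y_n\sim D_1$, all independent.

Let $\mathcal H$ be a class of binary functions on $X\cup Y$, the *weak rankings*, with VC-dimension $d$. Fix $T\ge1$. The class $\mathcal C$ of *combined rankings* consists of the functions

$$H(x,y)=\operatorname{sign}\left(\sum_{t=1}^T\alpha_t\bigl(h_t(y)-h_t(x)\bigr)\right),\qquad \alpha\in\mathbb R^T,\quad h_1,\ldots,h_T\in\mathcal H .$$

Let $F_H(x,y)$ be $1$ if $H(x,y)\ne1$ and $0$ otherwise, so that a tie counts as an error. The training error, the generalization error and their largest difference are

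$$\hat\varepsilon(H)=\frac1{mn}\sum_{i,j}F_H(x_i,y_j),\qquad \varepsilon(H)=\mathrm E_{D_0\times D_1}[F_H],\qquad \Delta=\sup_{H\in\mathcal C}|\hat\varepsilon(H)-\varepsilon(H)| .$$

We make the usual assumption, also needed by the original proof, that the suprema we consider are measurable. This is automatic for a countable class of measurable weak rankings, since each choice of $h_1,\ldots,h_T$ yields finitely many functions $H$.

### 2.2 The Bound to Be Proved

For $0<\delta<1$, put

$$d'=2(d+1)(T+1)\log_2\bigl(e(T+1)\bigr),\qquad B(s)=2\sqrt{\frac{d'\bigl(\ln(2s/d')+1\bigr)+\ln(18/\delta)}{s}} .$$

Theorem 3 of Freund et al. asserts that, with probability at least $1-\delta$,

$$\Delta\le B(m)+B(n). \tag{1}$$

The expression $d'(\ln(2s/d')+1)$ comes from a growth-function estimate that presupposes $2s\ge d'$, so (1) is to be read with $m,n\ge d'/2$. We prove it in the larger range $m,n\ge d'/5$. Little more is possible, since Appendix A shows that (1) can fail when $m=n=\lceil d'/(2e)\rceil$.

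From now on, $k=\min\{m,n\}$.

## 3. Counting Error Patterns

The *error pattern* of $H$ on a list of pairs from $X\times Y$ is the vector of values of $F_H$ on that list. Let $N$ be the largest number of error patterns that $\mathcal C$ produces on a list of $2k$ pairs. In this section, we bound $N$.

A set $A\subseteq\{0,1\}^\ell$ *shatters* a set of coordinates if every assignment of bits to those coordinates occurs in some member of $A$.

**Lemma 1** *Let $r\ge0$ be an integer and let $0<p\le1$. If $A\subseteq\{0,1\}^\ell$ shatters no set of more than $r$ coordinates, then*

$$|A|\le(1+p)^\ell p^{-r}\le e^{\ell p}p^{-r}.$$

**Proof:** We use induction on $\ell$. If $\ell=0$ or $r=0$, then $|A|\le1$. Otherwise, for $b\in\{0,1\}$, let $A_b\subseteq\{0,1\}^{\ell-1}$ consist of the vectors that lie in $A$ once $b$ is appended. A set shattered by $A_0\cup A_1$ is shattered by $A$. A set shattered by $A_0\cap A_1$ is shattered by $A$ even after the last coordinate is added to it. Hence

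$$|A|=|A_0\cup A_1|+|A_0\cap A_1|\le(1+p)^{\ell-1}\bigl(p^{-r}+p^{-(r-1)}\bigr)=(1+p)^\ell p^{-r}.\qquad\blacksquare$$

Now fix $2k$ pairs. They involve at most $4k$ instances, so by Lemma 1 each $h_t$ has at most $e^{4kp}p^{-d}$ possible restrictions to these instances.

Fix the restrictions of $h_1,\ldots,h_T$. The $j$th pair $(x,y)$ then determines a vector $v_j=(h_t(y)-h_t(x))_{t=1}^T\in\mathbb R^T$, and the pair is correctly ordered exactly when $\alpha\cdot v_j>0$. Any $T+1$ of these vectors satisfy a relation $\sum_jc_jv_j=0$ with some $c_j>0$. Among the corresponding pairs, no $\alpha$ orders correctly just those with $c_j>0$, since this would give $\sum_jc_j(\alpha\cdot v_j)>0$. Thus the patterns obtained by varying $\alpha$ shatter no $T+1$ coordinates, and by Lemma 1 there are at most $e^{2kp}p^{-T}$ of them.

Multiplying these counts, we obtain

$$\ln N\le(4T+2)kp+(d+1)T\ln(1/p)\qquad\text{for every }0<p\le1. \tag{2}$$

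## 4. Generalization Error

In this section, we bound $\Delta$ in terms of $N$ and then choose $p$.

### 4.1 From Patterns to Deviations

Choose shifts $a\in\{1,\ldots,m\}$ and $b\in\{1,\ldots,n\}$ uniformly, independently of each other and of $S$. Form the pairs

$$z_i=(x_{i+a},\,y_{i+b}),\qquad i=1,\ldots,k,$$

where the indices are read modulo $m$ and $n$, respectively. Draw fresh independent pairs $z'_1,\ldots,z'_k$ from $D_0\times D_1$, and put $w_i(H)=F_H(z_i)-F_H(z'_i)$. This construction has two properties.

(i) Given $S$, each $z_i$ is uniform over the $mn$ training pairs. Therefore $\mathrm E[w_i(H)\mid S]=\hat\varepsilon(H)-\varepsilon(H)$.

(ii) Whatever the shifts, no index of either sample is used twice. So, when we do not condition on $S$, the $2k$ pairs are independent with law $D_0\times D_1$. Exchanging $z_i$ with $z_i'$ therefore preserves their joint law, and it negates $w_i(H)$ for all $H$ at once.

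Let $\gamma>0$, and let $\sigma_1,\ldots,\sigma_k$ be independent uniform signs, independent of everything else. Then

$$
\begin{aligned}
\mathrm E\cosh(\gamma k\Delta)
&\le \mathrm E\sup_{H\in\mathcal C}\cosh\Bigl(\gamma\sum_i w_i(H)\Bigr)\\
&= \mathrm E\sup_{H\in\mathcal C}\cosh\Bigl(\gamma\sum_i \sigma_iw_i(H)\Bigr)\\
&\le Ne^{k\gamma^2/2}.
\end{aligned}
\tag{3}
$$

The first line follows from (i) and Jensen's inequality given $S$, since $\cosh$ is even and convex. The second line is (ii). For the third, fix the $2k$ pairs. The vector $(w_i(H))_{i=1}^k$ then takes at most $N$ values $w\in\{-1,0,1\}^k$. We bound the supremum by the sum over these values, each of which contributes

$$\mathrm E_\sigma\cosh\Bigl(\gamma\sum_i\sigma_iw_i\Bigr)=\prod_i\cosh(\gamma w_i)\le e^{k\gamma^2/2}.$$

Here we used $\cosh u\le e^{u^2/2}$, which follows by comparing power series.

If $\Delta>\gamma$, then $\cosh(\gamma k\Delta)>e^{k\gamma^2}/2$. By (3) and Markov's inequality, this has probability at most $2Ne^{-k\gamma^2/2}$. Choosing $\gamma$ to make that quantity equal to $\delta$, we find that, with probability at least $1-\delta$,

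$$\Delta\le\sqrt{\frac{2\ln N+2\ln(2/\delta)}{k}} . \tag{4}$$

### 4.2 Choosing $p$

It remains to substitute (2) into (4). The first choice of $p$ below gives the published bound, and the second gives a bound for all sample sizes.

**First choice.** Suppose that $k\ge d'/2$, so that $L=\ln(2k/d')\ge0$. Take $p=d'/(4k(T+1))\le1$. Both $(d+1)T$ and $(d+1)T\ln(2(T+1))$ are at most $d'$, so (2) gives

$$\ln N\le d'+(d+1)T\bigl(L+\ln(2(T+1))\bigr)\le 2d'(L+1).$$

Hence the right side of (4) is at most $B(k)$.

If instead $d'/5\le k<d'/2$, put $u=2k/d'$. The inequality $1+\ln u\ge u/8$ holds at $u=2/5$ and at $u=1$, and hence between them by concavity. Thus $B(k)^2\ge8(1+\ln u)/u\ge1$, and $\Delta\le B(k)$ holds trivially.

**Second choice.** For any $k\ge1$, take $p=(d+1)/(6k+d+1)$. Since $4T+2\le6T$, the first term of (2) is at most $(d+1)T$, and so

$$\ln N\le(d+1)T\left(1+\ln\Bigl(1+\frac{6k}{d+1}\Bigr)\right).$$

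This completes the proof of the following theorem, whose first part contains Theorem 3 of Freund et al.

**Theorem 2** *In the setting of Section 2, let $k=\min\{m,n\}$ and $0<\delta<1$. With probability at least $1-\delta$, the following hold for every $H\in\mathcal C$.*

*(a) If $k\ge d'/5$, then*

$$|\hat\varepsilon(H)-\varepsilon(H)|\le 2\sqrt{\frac{d'\bigl(\ln(2k/d')+1\bigr)+\ln(18/\delta)}{k}}\le B(m)+B(n).$$

*(b) With no restriction on $m,n\ge1$,*

$$|\hat\varepsilon(H)-\varepsilon(H)|\le\sqrt{\frac{2(d+1)T\left(1+\ln\bigl(1+\frac{6k}{d+1}\bigr)\right)+2\ln(2/\delta)}{k}} .$$

### 4.3 Discussion

To compare proofs fairly, one must include the results that they quote. Table 1 lists how the original proof, the U-statistic proof of Clémençon and his coauthors, and the present proof handle each part of the problem.

| Task | Freund et al. | U-statistic proof | This paper |
|---|---|---|---|
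| Dependent pairs | Two one-sample problems, each with an auxiliary class | A convexity lemma over permutations | Random shifts, sharing one Jensen step with the ghost sample |
| Uniform tail bound | Vapnik's theorem, twice | A symmetrization lemma, the bounded-differences inequality, and a bound on a Rademacher average | Equation (3) and Markov's inequality |
| Size of the class | A pattern count, converted to a VC-dimension and back | A VC-dimension, to be bounded separately and converted to a count | The pattern count alone |

Table 1: The ingredients of three proofs.

There are three savings. First, the original proof undoes some of its own work. The quoted VC-dimension bound is obtained from a pattern count, and Vapnik's theorem turns that dimension back into a pattern count. We never compute the VC-dimension of the combined class. The number $d'$ enters only when we match the published formula.

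Second, the U-statistic proof bounds the mean of a supremum and then proves separately that the supremum is concentrated. Equation (3) does both, so the martingale argument behind the bounded-differences inequality is not needed. Also, the ready-made bound of Clémençon, Bellet and Colin (2015, Proposition 1) has $\ln(1+k)$ where (1) has $\ln(2k/d')+1$. It therefore does not yield (1) when $k$ is a large fixed multiple of $d'$ and $d$ grows.

Third, carrying $p$ through the induction in Lemma 1 removes the usual binomial sums, their estimation, and the conditions on the sample size that come with it. One value of $p$ serves for all of the weak rankings and for the coefficients.

What remains is close to what ordinary classification already requires. Take $T=1$, $\alpha_1=1$ and $Y=\{y\}$, with $h(y)=1$ for every $\{0,1\}$-valued weak ranking $h$. Then $F_H(x,y)=h(x)$, and (1) becomes a uniform-convergence theorem for an arbitrary VC class on $X$. Every self-contained proof of (1) must therefore prove such a theorem. The only further ideas in ours are the shifts and the linear dependence.

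## 5. Conclusion

The generalization bound for RankBoost follows from the pattern count (2) and the expectation (3). No uniform-convergence theorem, concentration inequality or bound on the VC-dimension of weighted votes has to be quoted.

**Strength of the bound.** Only the term of (1) that belongs to the smaller sample is needed. The assumption $d\ge2$, used in the original derivation, plays no role here. In Theorem 2(b), the coefficient of $\ln k$ under the square root is of order $(d+1)T/k$, without the extra factor of $\log(T+1)$ in (1).

**Other losses.** Section 4.1 uses only that the losses lie in $[0,1]$ and that they produce at most $N$ patterns on $2k$ pairs. Inequality (4) thus holds for every class of pairwise losses with these two properties.

## Appendix A. The Published Formula for Very Small Samples

We show here that (1) cannot hold for all $m$ and $n$, even when its right side is a real number. This appendix is not used in the proof of Theorem 2.

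Let $T=1$, $X=\{1,\ldots,d\}$ and $Y=\{y\}$, and let $D_0$ be uniform. Let $\mathcal H$ consist of all $\{0,1\}$-valued functions with $h(y)=1$. This class has VC-dimension $d$, and $d'=4(d+1)\log_2(2e)$. Take $\delta=1/100$ and $m=n=\lceil d'/(2e)\rceil$. Then

$$0\le d'\bigl(\ln(2m/d')+1\bigr)\le d'\ln(1+2e/d')\le2e,$$

so $B(m)+B(n)\to0$ as $d\to\infty$.

Let $U$ be the fraction of $X$ that is missing from the sample. Take $\alpha_1=1$, and let $h_1$ be $0$ on the sampled points of $X$ and $1$ elsewhere. The resulting ranking has $\hat\varepsilon(H)=0$ and $\varepsilon(H)=U$, so $\Delta\ge U$. Since $d'/(2e)<1.8(d+1)$, for large $d$ we have $m\le2d$, and hence

$$\mathrm E[U]=(1-1/d)^m\ge(1-1/d)^{2d}\ge1/16 .$$

Because $U\le1$, it follows that $\Pr[\Delta\ge1/32]\ge1/32>\delta$. Thus (1) fails for all large $d$. ■
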